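# An Eyring–Kramers Theory for Minibatch Dynamics: The Sharp Escape Time of Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The time that Stochastic Gradient Descent (SGD) spends in a loss valley governs which minima it selects. Xie, Sato and Sugiyama derived a formula for this time from a diffusion approximation, with an undetermined parameter in the exponent. Later rigorous work identifies the exponent for SGD, but obtains prefactors only for diffusions with special structure. We determine the mean escape time of the discrete algorithm itself up to a factor $1+o(1)$ as the learning rate tends to zero, and prove that the normalized escape time is asymptotically exponential. The dimension is arbitrary, and the noise may be parameter-dependent, anisotropic and finitely supported. We assume no smoothness of the quasipotential and no uniqueness or nondegeneracy of the escape paths. The proof also covers diffusions with multiplicative noise, where it establishes and extends the formula predicted by Bouchet and Reygner. Finally, we find the factor by which escape times violate the linear scaling rule between batch size and learning rate.

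## 1 Introduction

SGD with a small constant learning rate $\eta$ stays near one minimum for a long time before the gradient noise carries it to another. Xie et al. (2021) used this picture to explain the preference of SGD for flat minima. For the number $\tau$ of iterations needed to leave a minimum $a$ through a saddle $b$, their main theorem gives

$$\eta\,\mathbb E\tau\approx\frac{2\pi}{|H_{be}|}\exp\left[\frac{2B\Delta L}{\eta}\left(\frac{s}{H_{ae}}+\frac{1-s}{|H_{be}|}\right)\right].\tag{1}$$

Here $B$ is the batch size, $\Delta L$ is the loss barrier, $H_{ae}$ and $H_{be}$ are curvatures in the escape direction, and $s\in(0,1)$ is unspecified. The derivation replaces SGD by a diffusion and takes the temperature to be piecewise constant along a single path.

One line of work studies the exponent. Liu et al. (2021) and Mori et al. (2022) proposed other approximate escape rates. Azizian et al. (2024; 2025), building on Freidlin & Wentzell (2012) and Kifer (1990), proved large deviation estimates for discrete SGD on general landscapes. These determine hitting times up to factors $e^{\pm\varepsilon/\eta}$.

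A second line studies the prefactor. Bovier et al. (2004) proved the Eyring–Kramers formula for reversible diffusions, and Wang & Zhu (2026) extended it to singular wells. Lee & Seo (2022) treated irreversible diffusions with a Gibbs invariant measure. Bouchet & Reygner (2016) formally derived a formula for general diffusions whose quasipotential is smooth near the escape path. Le Peutrec et al. (2025) proved a version without saddles on the boundary. The closest result to ours is that of Nectoux (2026). It proves the Bouchet–Reygner formula for additive isotropic noise and a drift $-\nabla f+v$, where $f$ is a globally smooth double well and $v\cdot\nabla f=0$. Formal prefactors for one-dimensional maps and jump processes appear in Reimann & Talkner (1995) and Escudero & Kamenev (2009).

However, these prefactor theorems do not apply to SGD. Its noise depends on the parameters and has no density, and its quasipotential need not be smooth. Passing to a diffusion does not help, because it changes even the exponent. Our main result is Theorem 3.1, and it leads to four contributions:

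- We find the mean escape time of discrete minibatch SGD up to a factor $1+o(1)$, together with the limit law and all moments.
- We need no regularity assumption on the quasipotential. The escape paths may be degenerate, form a continuum, or arrive tangent to the boundary of the valley.
- We prove the Bouchet–Reygner formula in bounded domains for parameter-dependent anisotropic noise, along with its analogue for SGD.
- We determine how both the exponent and the prefactor depend on the batch size and on a sharpness rescaling.

## 2 Gradient Noise and SGD Dynamics

**SGD dynamics.** Let $L$ be a smooth training loss on $\mathbb R^n$, where smooth means $C^\infty$. We study

$$\theta_{j+1}=\theta_j-\eta\,g(\theta_j,\xi_{j+1}),\tag{2}$$

with i.i.d. $\xi_j$. The map $g(\cdot,\xi)$ is smooth. It and each of its derivatives are bounded on compact sets, uniformly in $\xi$. We write $\bar g=\mathbb Eg$ and $C=\operatorname{Cov}g$.

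In the main example, $L=\frac1m\sum_iL_i$ and $g$ is the average of $B$ gradients $\nabla L_i$ drawn with replacement. Then $\bar g=\nabla L$. We also allow $\bar g\ne\nabla L$, as happens under preconditioning. *The flow* always means $\dot x=-\bar g(x)$.

**Diffusion dynamics.** With a real time variable $j$, still counted in iterations, the diffusion model is

$$d\theta_j=-\eta\,\bar g(\theta_j)\,dj+\eta\,C(\theta_j)^{1/2}\,dw_j.\tag{3}$$

Here $w$ is a Brownian motion, and $\bar g$ and $C$ may be any smooth drift and covariance. We treat (2) and (3) together, without approximating one by the other.

**Gradient noise analysis.** The noise enters through the Hamiltonian

$$\mathcal H(x,p)=\mathbb E\,e^{-p\cdot g(x,\xi)}-1\ \text{ for (2)},\qquad \mathcal H(x,p)=-p\cdot\bar g(x)+\tfrac12p^\top C(x)p\ \text{ for (3)}.\tag{4}$$

Let $\mathcal L(x,v)=\sup_p[p\cdot v-\mathcal H(x,p)]$. The *action* of an absolutely continuous path $\phi$ is $\int\mathcal L(\phi,\dot\phi)\,dt$.

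## 3 SGD Escape Theory

Let $\Omega$ be a bounded open set containing a local minimum $a$, and let $\tau=\inf\{j:\theta_j\notin\Omega\}$. A typical $\Omega$ is a large region with small balls around the other minima removed. Fix a bounded connected open set $\Omega'\supset\overline\Omega$.

**Assumptions.** We make three assumptions, which Appendix B discusses further.

**Assumption 1 (Morse Landscape).** *On $\overline{\Omega'}$, the critical points of $L$ are nondegenerate, and $\bar g\cdot\nabla L\ge c|\nabla L|^2$ and $|\bar g|\le K|\nabla L|$ for some $c,K>0$. The only local minimum in $\overline\Omega$ is $a$.*

**Assumption 2 (Nondegenerate Noise).** *Let $x\in\overline{\Omega'}$. For (2), $\mathbb P(p\cdot g(x,\xi)<0)>0$ for every $p\neq0$. For (3), $C(x)$ is positive definite.*

Let $\mathcal A$ be the basin of attraction of $a$ under the flow, and call $D=\mathcal A\cap\Omega$ the *valley*. Let $d(x,y)$ be the infimum of the action over paths in $\Omega'$ from $x$ to $y$, of any duration. Define the quasipotential, the remaining cost and the barrier by

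$$V(x)=d(a,x),\qquad W(x)=\min_{y\in\partial D}d(x,y),\qquad V_*=\min_{\partial D}V.$$

**Assumption 3 (Escape Through Saddles).** *We have $V>V_*$ on $\partial D\cap\partial\Omega$. At every critical point $b\in\partial D$ with $V(b)=V_*$, the Hessian has exactly one negative eigenvalue. Of the two flow orbits leaving $b$, one lies in $\mathcal A$ and the other lies outside $\overline{\mathcal A}$.*

We call these saddles the *gates*.

**Escape paths.** Always $V+W\ge V_*$, and the optimal escapes fill the compact set

$$\Gamma=\{x\in\overline D:\ V(x)+W(x)=V_*\}.$$

The function $V$ can be singular at a gate (Maier & Stein, 1997). We therefore differentiate $V$ only near $a$, and use $W$ along the rest of the way. The regularity needed for this is automatic.

**Proposition 1.** *Under Assumptions 1–3, the following hold.*

1. *$\Gamma$ consists of $a$, the gates, and a nonempty family of disjoint curves $\gamma:\mathbb R\to D$ running from $a$ to a gate. We call these the most probable paths (MPPs).*
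2. *Near $a$, the function $V$ is smooth and $\mathcal H(x,\nabla V)=0$. Its Hessian at $a$ is $\Sigma^{-1}$, where $J\Sigma+\Sigma J^\top=C(a)$ and $J=\nabla\bar g(a)$. The point $a$ is a hyperbolic source of $Y=\mathcal H_p(x,\nabla V)$.*
3. *There are an open set $\mathcal N\subset\Omega$ containing $\Gamma\setminus\{a\}$ and a smooth function $\ell$ on $\mathcal N$ such that $\nabla\ell\ne0$, $\mathcal N\cap D=\{\ell<0\}$, and $W=\ell^2/2$ on $\mathcal N\cap\overline D$.*
4. *Redefine $W$ as $\ell^2/2$ on the rest of $\mathcal N$. Then $\mathcal H(x,-\nabla W)=0$ on $\mathcal N$. The gates are hyperbolic sinks of $X=\mathcal H_p(x,-\nabla W)$. Every forward orbit of $X$ stays in $\mathcal N$ and converges to a gate. The MPPs are orbits of $X$.*

The proof is in Appendix A.1.

**Amplitudes.** For a smooth function $U$, put

$$F_U=\operatorname{tr}\mathcal H_{xp}(x,\nabla U)+\tfrac12\operatorname{tr}\big[\mathcal H_{pp}(x,\nabla U)\nabla^2U\big],\qquad G=\tfrac12\operatorname{tr}\big[\mathcal H_{pp}(x,-\nabla W)\nabla^2W\big].\tag{5}$$

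Let $y_t$ and $x_t$ be the orbits of $Y$ and $X$ that pass through $x$ at time $0$. Near $a$ and on $\mathcal N\cap D$ respectively, define

$$\rho(x)=\frac{\exp\big(-\int_{-\infty}^0F_V(y_t)\,dt\big)}{\sqrt{\det\Sigma}},\qquad A(x)=\lim_{T\to\infty}\frac{\exp\big(-\int_0^TG(x_t)\,dt\big)}{\sqrt{2W(x_T)}}.\tag{6}$$

We will see that both are well defined, smooth and positive.

**SGD escape.** Fix a small $r>0$. Let $O$ be a small neighborhood of $\Gamma\cap\{V=r\}$ in the hypersurface $\{V=r\}$, and let $\nu=\nabla V/|\nabla V|$. Define

$$\kappa_\eta=(2\pi\eta)^{-\frac{n-1}2}\int_O\rho\,A\,(X\cdot\nu)\,e^{-(V+W-V_*)/\eta}\,dS.\tag{7}$$

**Theorem 3.1 (Sharp Escape Time).** *Let the dynamics be (2) or (3), and let Assumptions 1–3 hold. Let $x\in D$ be a point whose forward flow orbit stays in $\Omega$. Then, as $\eta\to0$,*

$$\mathbb E_x\tau=(1+o(1))\,\bar\tau,\qquad\bar\tau=\frac{2\pi}{\eta\,\kappa_\eta}\exp\left(\frac{V_*}{\eta}\right).\tag{8}$$

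*Moreover, $\mathbb E_x(\tau/\bar\tau)^i\to i!$ for each integer $i\geq1$, so $\tau/\bar\tau$ converges in law to a standard exponential variable. These limits are uniform on compact sets of such $x$. Finally, $c\le\kappa_\eta\le K\eta^{-(n-1)/2}$ for some $c,K>0$.*

The proof is in Appendix A.2. In particular, the choice of $r$ and $O$ affects $\kappa_\eta$ only by a factor $1+o(1)$.

**Multiple-path escape.** Call an MPP *nondegenerate* if $\nabla^2(V+W)$ has rank $n-1$ at the point where the path crosses $\{V=r\}$. Let $\det'$ denote the product of the nonzero eigenvalues.

**Theorem 3.2 (Explicit Prefactor).** *Work in the setting of Theorem 3.1.*

*(i) If all MPPs are nondegenerate, there are finitely many, and*

$$\kappa_\eta\to\sum_\gamma\kappa_\gamma,\qquad\kappa_\gamma=\frac{\rho\,A\,|X|}{\sqrt{\det'\nabla^2(V+W)}}\ \text{ evaluated at }\gamma\cap\{V=r\}.\tag{9}$$

*(ii) Let $\gamma$ be an MPP ending at $b$, and let $-\lambda$ be the negative eigenvalue of $\nabla\bar g(b)$. Suppose that $\mathcal H(x,\nabla U)=0$ has a smooth solution near the closure of $\gamma$, with $U=V$ near $a$ and $\nabla^2U(b)$ invertible. Then $\gamma$ is nondegenerate and*

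$$\kappa_\gamma=\lambda\sqrt{\frac{\det\nabla^2U(a)}{|\det\nabla^2U(b)|}}\ \exp\left(-\int_{-\infty}^{\infty}F_U(\gamma_t)\,dt\right).\tag{10}$$

The proof is in Appendix A.3. For (3), formulas (8) and (10) are the prediction of Bouchet & Reygner (2016). Taking $C=I$ and $U=2(f-f(a))$ gives the constant of Nectoux (2026), who works on all of $\mathbb R^n$ where we stop on leaving a bounded set. Theorem 3.1 also covers the tangential and bifurcating paths studied formally by Maier & Stein (1996; 1997), for which (10) is unavailable.

**Batch size and sharpness.** Following Xie et al. (2021), we vary sharpness by replacing each $L_i(\theta)$ with $L_i(\sqrt k\,\theta)$. We rescale $\Omega$ and the starting point accordingly.

**Proposition 2.** *Consider minibatch SGD with replacement. Suppose that for $B=k=1$, Assumptions 1–3 hold and all MPPs are nondegenerate. Let $V_*$, $\kappa_\gamma$ and $p_t=-\nabla W(\gamma_t)$ refer to that case. Then for all fixed $B$ and $k$, as $\eta\to0$,*

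$$\mathbb E_x\tau=\frac{2\pi\,(1+o(1))}{k\eta\sum_\gamma\kappa_\gamma e^{(B-1)I_\gamma}}\exp\left(\frac{BV_*}{k\eta}\right),\qquad I_\gamma=\frac12\int_{-\infty}^\infty\dot p_t\cdot\dot\gamma_t\,dt.\tag{11}$$

The proof is in Appendix A.4.

## 4 Example Analysis

We compare the formulas on two solvable models. In both, $\Omega$ is an interval whose only critical points are a minimum $a$ and a maximum $b>a$, and $V$ exceeds $V(b)$ at its left end.

**The escape time of the diffusion.** For (3) with $\bar g=L'$, we have $U'=2L'/C$, $\dot\gamma=L'$ and $F_U=L'C'/C$. Hence $\int F_U\,dt=\log(C(b)/C(a))$. Suppose that $C=|L''|/B$ near $a$ and $b$, as Xie et al. do. Then (10) gives the classical one-dimensional answer

$$\eta\,\mathbb E\tau\sim\frac{2\pi}{L''(a)}\exp\left(\frac2\eta\int_a^b\frac{L'}{C}\,dx\right).$$

The prefactor involves the curvature at the minimum, whereas (1) has the curvature at the saddle. Also, changing $C$ between $a$ and $b$ can give the integral any positive value. So in general no $s\in(0,1)$ makes (1) exact.

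**The escape time of two-sample SGD.** Let $\sigma>0$ and $z\in(-1,1)$ be smooth functions. Let $z$ be positive on $(a,b)$, with simple zeros at $a$ and $b$ and no other zeros. Take $B=1$ and two samples with $L_\pm'=-\sigma\log(1\mp z)/z$.

The momentum $p=z/\sigma$ satisfies $e^{-pL'_\pm}=1\mp z$, so it solves $\mathcal H=0$. The barriers of SGD and of the diffusion with the same mean and covariance are therefore

$$\int_a^b\frac z\sigma\,dx\qquad\text{and}\qquad\int_a^b\frac z\sigma\cdot\frac{-\log(1-z^2)}{\operatorname{artanh}^2z}\,dx.$$

The second is strictly smaller, since $2\log\cosh y<y^2$ for $y\ne0$.

Along the MPP, $p\dot\gamma=E(z)$, where $E(z)=\frac12[(1-z)\log(1-z)+(1+z)\log(1+z)]>0$. Since $\int_a^bE(z)z'/z\,dx=0$, we get

$$I_\gamma=-\frac12\int_a^bE(z)\frac{\sigma'}{\sigma}\,dx.$$

Thus $I_\gamma$ can have either sign.

## 5 Discussion

**Flatness matters exponentially.** Xie et al. observed experimentally that the logarithm of the escape time is linear in each of $1/k$, $B$ and $1/\eta$. Proposition 2 proves these laws to leading order for the discrete algorithm, and supplies the prefactor. The coefficient $V_*$ depends on the noise along the whole path, so the loss barrier and the two endpoint Hessians do not determine it.

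**The linear scaling rule misses a constant.** Suppose there is one MPP, and replace the batch size and learning rate $(1,\eta)$ by $(B,B\eta)$. The exponent is unchanged. The expected number of samples processed before escape is asymptotically multiplied by $e^{-(B-1)I_\gamma}$. The diffusion model cannot detect this factor, because in dynamical time it depends only on $\eta/B$.

**Limitations.** We fix the dimension and the batch size, and give no rate for the $o(1)$ term. We treat escape from one valley through nondegenerate saddles. Manifolds of minima, noise that vanishes at interpolating solutions, and heavy-tailed noise are outside our assumptions.

## 6 Conclusion

We have proved an Eyring–Kramers law for SGD and for its diffusion model. The exponent is a least action, and the prefactor is a flux through a small surface around the minimum. Computing the flux there removes the need for a transition density or a globally smooth quasipotential.

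## A Proofs

The positive constants $c$ and $K$ may change from line to line and do not depend on $\eta$.

### A.1 Proof of Proposition 1

The method is the classical study of minimizing paths, as used for quasipotentials by Day & Darden (1985).

**Preliminaries.** For (2), Assumption 2 and compactness give $\mathbb P(-p\cdot g\ge c|p|)\ge c$ on $\overline{\Omega'}$. So in both models $\mathcal H_{pp}\succ0$, and $\mathcal H$ and $\mathcal L$ are smooth and uniformly superlinear. Also $\mathcal L\ge0$, with equality only at $v=-\bar g(x)$. The Hamiltonian orbits with $p=0$ are the flow orbits. At a critical point $z$, the inequality $\mathcal H(z,p)\le0$ forces $p=0$.

Since $\mathcal H\le-p\cdot\bar g+K|p|^2$ for $|p|\le1$, all small $\beta>0$ satisfy

$$\mathcal H(x,\beta\nabla L)\le-c\beta|\nabla L|^2,\qquad\text{hence}\qquad\mathcal L(x,v)\ge\beta\nabla L\cdot v+c\beta|\nabla L|^2.\tag{12}$$

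Thus $V>0$ away from $a$, and $V_*>0$. Also $V\ge V_*$ outside $D$.

Call $U$ *dominated* if $U(y)-U(x)\le d(x,y)$ for all $x,y$. Both $V$ and $-W$ are dominated. A path is *$U$-calibrated* if the increase of $U$ along each finite piece equals the action of that piece. We use three standard facts about such Lagrangians (Clarke & Vinter, 1985; Fathi, 2008).

- A function $U$ is dominated if and only if it is locally Lipschitz and $\mathcal H(x,\nabla U)\le0$ almost everywhere.
- On a fixed time interval, paths of bounded action in a compact set are equicontinuous, and the action is lower semicontinuous under uniform convergence.
- A calibrated path is smooth. With $p=\mathcal L_v$, it solves $\dot x=\mathcal H_p$, $\dot p=-\mathcal H_x$ and $\mathcal H=0$. Moreover, $p=\nabla U$ at each of its points where $U$ is differentiable.

Apply the second fact to the final pieces of a minimizing sequence for $V(x)$, prolonged if necessary by waiting at $a$. This gives a $V$-calibrated arc ending at any $x\in\Omega$, with locally uniform duration. In the same way, a $(-W)$-calibrated arc starts at any $x\in D$. Concatenations of calibrated arcs are calibrated.

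A calibrated half-orbit in a compact set has finite action and bounded speed. By (12), $\int|\nabla L|^2dt<\infty$ along it. So it converges to a critical point, and $p\to0$.

At a critical point $z$, put $J_z=\nabla\bar g(z)$ and $H_z=\nabla^2L(z)$. Assumption 1 gives $H_zJ_z+J_z^\top H_z\succ0$. By the inertia theorem (Ostrowski & Schneider, 1962), $J_z$ has no eigenvalue on the imaginary axis, and it has as many in the left half-plane as $H_z$. The linearized Hamiltonian system at $(z,0)$ is

$$\dot y=-J_zy+C(z)p,\qquad\dot p=J_z^\top p,\tag{13}$$

which is therefore hyperbolic. The local stable and unstable manifolds of $(z,0)$ are smooth, Lagrangian, and contained in $\{\mathcal H=0\}$.

**Step 1: $\Gamma\cap\partial D$ is the set of gates.** By Assumption 3, this set is a compact subset of $\Omega\cap\partial\mathcal A$. The forward flow from any of its points $y$ has zero action and stays in $\partial\mathcal A$. So it stays in $\Gamma\cap\partial D$ and is $V$-calibrated.

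Attach a $V$-calibrated arc ending at $y$. The result is one Hamiltonian orbit, so $p=0$ on the attached arc too. Hence $\Gamma\cap\partial D$ is also invariant under the backward flow, and the backward orbit of $y$ converges to a gate. The two orbits leaving a gate avoid $\partial\mathcal A$. So $y$ is that gate.

**Step 2: the MPPs.** Let $x\in\Gamma\cap D$ with $x\ne a$. Along a $(-W)$-calibrated path from $x$, the sum $V+W$ cannot increase. So the path stays in $\Gamma$ and is also $V$-calibrated. It cannot reach a gate $b$ in finite time, because $(b,0)$ is a rest point. It therefore extends for all positive times and converges to a critical point. Since $V$ is nondecreasing along it, the limit is a gate.

As $x\in\mathcal A$, this path is not a flow orbit. Hence $p\ne0$ along it, $W(x)>0$, and $V(x)<V_*$.

A $V$-calibrated path ending at $x$ likewise stays in $\Gamma$. It also stays in the compact set $\{V\le V(x)\}\subset D$. So it extends for all negative times and converges to $a$. Any backward path and any forward path join into a single Hamiltonian orbit, so both are unique.

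Finally, $\Gamma$ meets $\{V=r\}$ for $0<r<V_*$, because nearly optimal escape paths cross this compact set. This proves part 1.

**Step 3: near the minimum.** The unstable space of (13) at $a$ is $\{y=\Sigma p\}$, and $\Sigma\succ0$. So the local unstable manifold is the graph of $\nabla V_a$, for a smooth $V_a$ with $V_a(a)=0$ and Hessian $\Sigma^{-1}$ at $a$.

For $x$ near $a$, a backward $V$-calibrated path from $x$ stays in the small set $\{V\le V(x)\}$, and $\mathcal H=0$ forces its momentum to be small. It therefore lies on that manifold. Thus $V(x)=\int p\cdot dx=V_a(x)$, which proves part 2.

**Step 4: near a gate $b$.** Choose $e$ with $J_b^\top e=-\lambda e$ and $e^\top C(b)e=2\lambda$, where $\lambda>0$. The stable space of (13) is $\{p=-(e\cdot y)e\}$. So the local stable manifold is the graph of $-\nabla W_b$, for a smooth $W_b$ with $W_b(b)=0$ and $\nabla^2W_b(b)=ee^\top$.

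By Assumption 3, near $b$ the boundary $\partial D$ is the local stable hypersurface of the flow, and $D$ is one side of it. This hypersurface, with $p=0$, lies in the Hamiltonian stable manifold. So $W_b$ and $\nabla W_b$ vanish on it. Taylor's formula gives $W_b=\ell^2/2$, with $\ell$ smooth, $\nabla\ell(b)=\pm e$, and $D=\{\ell<0\}$ locally.

We claim that $W=W_b$ on $\overline D$ near $b$. Following the stable manifold to $b$ shows $W\le W_b$. For the converse, fix a small ball around $b$. The function $d(b,y)+W(y)$ has a positive lower bound $c_1$ on the part of its boundary sphere in $\overline D$. Indeed, a zero would be a point of $\Gamma$ with $W=0$, hence a gate by Steps 1 and 2.

Now take a path from $x\in\overline D$, stopped on reaching $\partial D$. If it meets the sphere, its action is at least $c_1-d(b,x)$, which exceeds $W_b(x)$ for $x$ near $b$. Otherwise its action is at least $W_b(x)$, because $\mathcal L(x,v)\ge-\nabla W_b\cdot v$. This proves the claim.

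**Step 5: along an MPP.** Let $x=\gamma_0$, with momentum $p_0$. Choose $T>0$ so that Step 4 applies near $\gamma_T$. Transport the graph of $-\nabla W$ near $\gamma_T$ backward for time $T$ by the Hamiltonian flow. This gives a smooth $n$-dimensional manifold $\mathcal M$ through $(x,p_0)$.

We show that $\mathcal M$ has no nonzero vertical tangent vector there. A vertical vector gives a solution $(y,\varpi)$ of the linearized Hamiltonian equations with $y_0=0$ and $\varpi_T=-\nabla^2W(\gamma_T)y_T$. On $[-1,T]$, the path $\gamma$ minimizes the action plus the terminal cost $W$, among paths with the same starting point. So the second variation of this functional is nonnegative.

Extend $y$ by zero to $[-1,0]$. Integration by parts shows that its second variation is $[\varpi\cdot y]_0^T+y_T^\top\nabla^2W(\gamma_T)y_T=0$. The extension thus minimizes the second variation, so its conjugate momentum is continuous at time $0$. Hence $\varpi_0=0$, and $\mathcal M$ is locally a smooth graph.

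Let $x'\to x$, and let $p'$ be the initial momentum of a $(-W)$-calibrated path from $x'$. Every limit point of $p'$ generates a calibrated arc from $x$, so $p'\to p_0$ by Step 2. For $x'$ close to $x$, the path therefore stays in $D$ until time $T$ and ends near $\gamma_T$, where its momentum is $-\nabla W$. Thus $(x',p')\in\mathcal M$.

The Lipschitz function $W$ consequently has a gradient that agrees almost everywhere near $x$ with a smooth map. So $W$ is smooth near $x$, with $\nabla W(x)=-p_0\neq0$ and $\mathcal H(\cdot,-\nabla W)=0$. Put $\ell=-\sqrt{2W}$ there.

Take the union of the neighborhoods from Steps 4 and 5, chosen so that $\nabla\ell\ne0$. Let $\mathcal N$ be the set of points whose forward $X$-orbit stays in this union and converges to a gate. It is open because the gates are sinks. This proves parts 3 and 4. ∎

### A.2 Proof of Theorem 3.1

The generators of (2) and (3) are, respectively,

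$$\mathcal Gf=\mathbb Ef(x-\eta g)-f(x)\qquad\text{and}\qquad\mathcal Gf=-\eta\,\bar g\cdot\nabla f+\tfrac{\eta^2}2\operatorname{tr}(C\nabla^2f).$$

For (3), sums over time below are read as integrals.

For fixed $\eta$ we have $\sup_x\mathbb E_x\tau<\infty$. For (2), this holds because each step increases the first coordinate by at least $c\eta$ with probability at least $c$. For (3), it follows from ellipticity. Define the occupation probability measure $\mu_x(f)=\mathbb E_x\sum_{j<\tau}f(\theta_j)/\mathbb E_x\tau$. Dynkin's formula reads

$$\mathbb E_xf(\theta_\tau)-f(x)=\mathbb E_x\tau\cdot\mu_x(\mathcal Gf).\tag{14}$$

We first estimate $\mu_x$, roughly everywhere and sharply near $a$. We then apply (14) to an approximation of the escape probability.

Let $\mathcal G^*$ be the adjoint of $\mathcal G$ for Lebesgue measure. For smooth $U$ and $\alpha$, Taylor expansion gives

$$e^{-U/\eta}\mathcal G(\alpha e^{U/\eta})=\alpha\mathcal H+\eta\big[\mathcal H_p\cdot\nabla\alpha+\tfrac\alpha2\operatorname{tr}(\mathcal H_{pp}\nabla^2U)\big]+O(\eta^2),\tag{15}$$

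$$e^{U/\eta}\mathcal G^*(\alpha e^{-U/\eta})=\alpha\mathcal H-\eta\big[\mathcal H_p\cdot\nabla\alpha+\alpha F_U\big]+O(\eta^2).\tag{16}$$

Here $\mathcal H$ and its derivatives are evaluated at $(x,\nabla U)$. The errors are locally uniform, also over $\alpha$ bounded in $C^2$.

To check (16) for SGD, note that $x\mapsto x-\eta g$ is injective on a given bounded set when $\eta$ is small. Its inverse is $x\mapsto x+\eta g+\eta^2(\nabla g)g+O(\eta^3)$, with Jacobian $1+\eta\operatorname{div}g+O(\eta^2)$. Then use $\operatorname{tr}\mathcal H_{xp}=\mathbb E[(p\cdot(\nabla g)g-\operatorname{div}g)e^{-p\cdot g}]$.

**Step 1: rough bounds.** We use exponentials of smoothed subsolutions, a standard device (see Ishii & Souganidis, 2015), with a correction at the saddles.

**Lemma 1.** *Let $U=V$ or $U=0$, and let $\delta>0$. There is a smooth $w$ near $\overline\Omega$, with $w(a)=0$ and $|w-U|\le\delta$, such that for small $\eta$,*

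$$\mathcal Ge^{w/\eta}\le-c\eta\,e^{w/\eta}+K\eta\,\mathbf 1_{\{|x-a|<\delta\}}\quad\text{on }\overline\Omega.\tag{17}$$

*Proof.* Let $z\ne a$ be a critical point in $\overline\Omega$, and write $y=x-z$. Choose a possibly complex eigenvector $e$ of $J_z^\top$ whose eigenvalue has negative real part. Then $Q(y)=|e\cdot y|^2$ satisfies $\nabla Q\cdot J_zy\le0$ and $\operatorname{tr}(C(z)\nabla^2Q)>0$.

Near $z$, replace $L$ by $\tilde L=L-M\zeta Q$, where the cutoff $\zeta\in[0,1]$ equals $1$ near $z$. Take $M$ so large that $\operatorname{tr}(C\nabla^2\tilde L)(z)<0$. We have

$$\bar g\cdot\nabla\tilde L\ge c|y|^2-KM|y|^3-KM|y|^2\sup\big(|y||\nabla\zeta|\big).$$

A logarithmic cutoff makes both the support of $\zeta$ and $\sup|y||\nabla\zeta|$ as small as we like. Doing this at each $z$ gives $\bar g\cdot\nabla\tilde L\ge c|\nabla L|^2$ and $|\nabla\tilde L|\le K|\nabla L|$. As in (12), $\mathcal H(x,\beta\nabla\tilde L)\le-c|\nabla L|^2$ for a small fixed $\beta$.

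Next choose a smooth $\psi:\mathbb R\to\mathbb R$ that is uniformly close to the identity, has $0\le\psi'\le1$, and is constant near the value of $U$ at each critical point. By convexity of $\mathcal H$ in $p$, the function $\psi\circ U$ is dominated. A fine mollification $U_1$ of it is constant on fixed neighborhoods of the critical points. By Jensen's inequality, $\mathcal H(x,\nabla U_1)\le\varepsilon$, with $\varepsilon$ as small as we like.

Put $w=(1-s)U_1+s\beta\tilde L+\text{const}$, with $w(a)=0$. Choose first $s$ small and then $\varepsilon$ small. Then $|w-U|\le\delta$, and convexity gives $\mathcal H(x,\nabla w)\le-c|\nabla L|^2$. By (15),

$$e^{-w/\eta}\mathcal Ge^{w/\eta}\le-c|\nabla L|^2+\tfrac\eta2\operatorname{tr}(\mathcal H_{pp}\nabla^2w)+K\eta^2.$$

The trace is negative near each $z\ne a$. So the right side is at most $-c\eta$ unless $|x-a|\le K\sqrt\eta$. In that region it is $O(\eta)$, and $e^{w/\eta}=O(1)$ because $\nabla w(a)=0$. ∎

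Choose a small closed ball $\mathcal B_1\subset D$ around $a$, near which Proposition 1(2) applies and on which $v^\top H_a\nabla\bar g(x)v\ge c|v|^2$. Choose a smaller closed ball $\mathcal B_0$ around $a$ with $\max_{\mathcal B_0}V\le\frac12\inf_{\mathcal B_1^c}V$. In particular, $V\le V_*/2$ on $\mathcal B_0$. Put $N=\lceil\eta^{-3/2}\rceil$.

With $U=V$, (14) and (17) give

$$\mathbb E_xe^{w(\theta_\tau)/\eta}+c\eta\,\mathbb E_x\tau\cdot\mu_x(e^{w/\eta})\le e^{w(x)/\eta}+K\eta\,\mathbb E_x\tau.$$

Here $V(\theta_\tau)\ge V_*$, and $\delta$ is arbitrary. So, uniformly in $x\in\mathcal B_0$,

$$\mathbb E_x\tau\ge e^{(V_*-o(1))/\eta},\qquad\mu_x(e^{V/\eta})\le e^{o(1)/\eta}.\tag{18}$$

Stopping (17) at other times, with $U=V$ and $U=0$ respectively, gives two more bounds.

- **(a)** From $\mathcal B_0$, the process leaves $\mathcal B_1$ by time $N$ with probability at most $e^{-c/\eta}$.
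- **(b)** From anywhere in $\Omega$, the mean time to reach $\mathcal B_0\cup\Omega^c$ is at most $e^{o(1)/\eta}$, uniformly.

**Step 2: the occupation measure near the minimum.** We have $F_V(a)=-\operatorname{tr}J_a+\frac12\operatorname{tr}(C(a)\Sigma^{-1})=0$. The backward flow of $Y$ converges exponentially to $a$, and its spatial derivatives decay exponentially. So $\rho$ is smooth and positive, and $Y\cdot\nabla\rho+F_V\rho=0$.

Take a smooth cutoff $\zeta_0\in[0,1]$ supported in $\mathcal B_0$ and equal to $1$ near $a$. Put

$$u=(2\pi\eta)^{-n/2}\zeta_0\,\rho\,e^{-V/\eta}.$$

This is the usual WKB density, as in Bouchet & Reygner (2016). Laplace's method gives $\int u\to1$, and (16) gives $|\mathcal G^*u|\le K\eta^2u+e^{-c/\eta}\mathbf 1_{\mathcal B_1}$.

The measure $\mu_x$ may be purely atomic, so we compare it with $u$ at a small positive scale. Let $f_+(y)$ and $f_-(y)$ be the maximum and minimum of $f$ on the closed ball of radius $\eta^2$ around $y$.

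**Lemma 2.** *There is $c_0>0$ such that, uniformly in $x\in\mathcal B_0$ and in continuous $f:\mathbb R^n\to[0,1]$,*

$$(1-o(1))\int f_-u-e^{-c_0/\eta}\le\mu_x(f)\le(1+o(1))\int f_+u+e^{-c_0/\eta}.\tag{19}$$

*Proof.* Let $P_jf(y)=\mathbb E_y[f(\theta_j);j<\tau]$. We combine three estimates.

First, the definition of $\mu_x$ and (18) give $0\le\mu_x(f)-\mu_x(P_Nf)\le N/\mathbb E_x\tau\le e^{-c/\eta}$. They also give $\mu_x(\mathcal B_0^c)\le e^{-c/\eta}$.

Second, the increment in $j$ of $\int uP_jf$, or its derivative for (3), equals $\int(\mathcal G^*u)P_jf$. This is at most $K\eta^2\int uP_jf+Ke^{-c/\eta}$ in absolute value. Gronwall's inequality gives

$$\int uP_Nf=(1+O(\sqrt\eta))\int uf+O(e^{-c/\eta}).$$

Third, run two copies from distinct points $y,y'\in\mathcal B_0$ with the same noise. Let $\|v\|^2=v^\top H_av$, and follow $\log\|\theta_j-\theta'_j\|$ until either copy leaves $\mathcal B_1$. For (2), with $v=\theta_j-\theta_j'$, its increment is

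$$-\eta\,\frac{v^\top H_a\,[g(\theta_j,\xi)-g(\theta'_j,\xi)]}{\|v\|^2}+O(\eta^2).$$

This is $O(\eta)$ and has conditional mean at most $-c\eta$. For (3), Itô's formula gives drift at most $-c\eta$ and quadratic variation rate $O(\eta^2)$.

By Azuma's inequality or its continuous analogue, the martingale part exceeds $c\eta N/2$ with probability at most $e^{-c'N}$. Combine this with (a). Outside an event of probability $e^{-c/\eta}$, both copies survive and $|\theta_N-\theta_N'|\le Ke^{-c\eta N/2}\le\eta^2$. Hence

$$P_Nf_-(y')-e^{-c/\eta}\le P_Nf(y)\le P_Nf_+(y')+e^{-c/\eta}.$$

Integrate over $\mathcal B_0\times\mathcal B_0$ against $\mu_x(dy)\,u(y')\,dy'$, and apply the first two estimates. ∎

Fix $0<r_0<\min(c_0,V_*)$ such that $\zeta_0=1$ on $\{V\le r_0\}$ and $\nabla V\neq0$ on $\{0<V\le r_0\}$. In (7) we take any $r\in(0,r_0)$.

**Step 3: sub- and supersolutions through the gates.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Error-function profiles are classical at saddles, and Bony et al. (2022) use them with a nonlinear phase. We use one along the whole escape path.

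For a smooth $v$ on $\mathcal N$, put $\hat\ell=\ell+\eta v$ and $q=\Phi(\hat\ell/\sqrt\eta)$. We claim that, locally uniformly on $\mathcal N$,

$$\mathcal Gq=\eta^{3/2}\varphi(\hat\ell/\sqrt\eta)\,\big[X\cdot\nabla v-\Lambda v+R+O(\eta)\big].\tag{20}$$

Here $\Lambda$ and $R$ are smooth and do not depend on $v$ or $\eta$, and

$$\Lambda>0,\qquad\Lambda(b)=\lambda,\qquad X\cdot\nabla\ell=-\Lambda\ell.\tag{21}$$

For (2), we have the exact identity

$$\mathcal Gq=\sqrt\eta\,\varphi(\hat\ell/\sqrt\eta)\ \mathbb E\int_0^\Delta e^{-\hat\ell s-\eta s^2/2}ds,\qquad\Delta=\frac{\hat\ell(x-\eta g)-\hat\ell(x)}\eta.$$

With $\Delta_0=-g\cdot\nabla\ell$, we have $\Delta=\Delta_0+\eta(\frac12g^\top\nabla^2\ell\,g-g\cdot\nabla v)+O(\eta^2)$. The leading term of the expectation is $\mathbb E\int_0^{\Delta_0}e^{-\ell s}ds$. Where $\ell\ne0$ it equals $-\mathcal H(x,-\nabla W)/\ell=0$, so it vanishes everywhere by continuity. The next term gives (20), with

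$$\Lambda=\mathbb E\int_0^{\Delta_0}se^{-\ell s}ds,\qquad R=\tfrac12\,\mathbb E\Big[e^{-\ell\Delta_0}g^\top\nabla^2\ell\,g-\int_0^{\Delta_0}s^2e^{-\ell s}ds\Big].$$

Assumption 2 gives $\Lambda>0$, and $\Lambda(b)=\frac12e^\top C(b)e=\lambda$. Integration by parts in $s$ gives the last identity in (21).

For (3), direct differentiation gives (20) and (21), with $\Lambda=\frac12\nabla\ell^\top C\nabla\ell$ and $R=\frac12\operatorname{tr}(C\nabla^2\ell)$.

Now define, along the orbits of $X$,

$$\ell_1(x)=\int_0^\infty R(x_t)\exp\Big(-\int_0^t\Lambda(x_s)\,ds\Big)dt.$$

This function is smooth, because the orbits converge to hyperbolic sinks at which $\Lambda>0$. It solves $X\cdot\nabla\ell_1-\Lambda\ell_1+R=0$.

Let $q_\varepsilon$ correspond to $v=\ell_1+\varepsilon$. The bracket in (20) is then $-\varepsilon\Lambda+O(\eta)$. So for fixed $\varepsilon\ne0$ and small $\eta$, *$\mathcal Gq_\varepsilon$ has the sign of $-\varepsilon$ on any given compact subset of $\mathcal N$.*

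On compact subsets of $\mathcal N\cap D$, we can write

$$q_\varepsilon=\sqrt{\frac\eta{2\pi}}\;\alpha_\eta\,e^{-W/\eta},\qquad\alpha_\eta=e^{-\ell v-\eta v^2/2}\int_0^\infty e^{\hat\ell s-\eta s^2/2}ds=\frac{e^{-\ell v}}{|\ell|}+O(\eta).\tag{22}$$

The last expansion also holds in $C^2$.

Take $\varepsilon=0$ and compare (15) with (20). This shows that $\alpha_0=e^{-\ell\ell_1}/|\ell|$ solves $X\cdot\nabla\alpha_0=G\alpha_0$. Also $\alpha_0\sqrt{2W}\to1$ at the gates. So the limit in (6) exists, and $A=e^{-\ell\ell_1}/|\ell|$.

**Step 4: the flux layer.** Put $Z=V+W-V_*\ge0$. On $\mathcal N\cap\{V<r_0\}$, define

$$\bar X=\int_0^1\mathcal H_p(x,-\nabla W+s\nabla Z)\,ds.\qquad\text{Then}\quad\bar X\cdot\nabla Z=\mathcal H(x,\nabla V)-\mathcal H(x,-\nabla W)=0.\tag{23}$$

This exact conservation of $Z$ is what allows degenerate paths.

At points of $\Gamma$ in this region, $\nabla Z=0$, so $\bar X=X=Y$. There $X\cdot\nabla V>0$, by strict convexity of $\mathcal H$ and $\mathcal H(x,0)=\mathcal H(x,\nabla V)=0$.

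For small $O$ and $\delta_0$, the flow of $\bar X/(\bar X\cdot\nabla V)$ therefore identifies $O\times(r-\delta_0,r+\delta_0)$ with a relatively compact open subset $\mathcal Q$ of $\mathcal N\cap\{0<V<r_0\}$. We may assume $X\cdot\nabla V\ge c$ on $\mathcal Q$. This set contains $\Gamma\cap\{|V-r|<\delta_0\}$.

In these coordinates, $V$ is the second coordinate and $Z$ depends only on the first. The volume element has a smooth positive density with respect to $dS\,dV$, equal to $1/|\nabla V|$ at $V=r$.

Let $\mathcal J_\eta=\int_Oe^{-Z/\eta}dS$. Since $Z$ is smooth and nonnegative and vanishes somewhere in $O$, we have $c\eta^{(n-1)/2}\le\mathcal J_\eta\le K$. This proves the bounds on $\kappa_\eta$. Also $\int_{\mathcal Q}e^{-Z/\eta}\le K\mathcal J_\eta$.

Let $\psi\ge0$ be continuous with compact support in $\mathcal Q$. Apply Lemma 2 to $f=\psi\,e^{(V_*-r_0-W)/\eta}/\max\psi$, which is at most $1$. Over a distance $\eta^2$, the function $\psi$ changes by $o(1)$, and $e^{-W/\eta}$ changes by a factor $1+O(\eta)$. The additive error in (19) contributes $O(e^{-(V_*+c_0-r_0)/\eta})$, which is negligible. Hence

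$$\mu_x(\psi e^{-W/\eta})=(2\pi\eta)^{-n/2}e^{-V_*/\eta}\Big[\int_{\mathcal Q}\psi\rho\,e^{-Z/\eta}+o(\mathcal J_\eta)\Big].\tag{24}$$

**Step 5: the mean escape time from $\mathcal B_0$.** Fix a small $\varepsilon\neq0$ and $0<\delta<\delta_0/3$. Choose smooth functions with values in $[0,1]$ as follows.

- Let $\chi_0$ be nondecreasing, equal to $0$ on $(-\infty,r]$ and to $1$ on $[r+\delta,\infty)$.
- Let $\chi_1$ have compact support in $\mathcal N$ and equal $1$ near $\Gamma\cap\{V\ge r/2\}$. Put $\chi=\chi_1\cdot\chi_0(V)$.
- Let $\omega$ equal $0$ near $\mathcal K=\overline D\cap\{V\le V_*\}$ and $1$ on $D^c\cap\operatorname{supp}(1-\chi)$.

The last two closed sets are disjoint, because $\mathcal K\setminus D$ consists of the gates, near which $\chi=1$. Define

$$h=\chi q_\varepsilon+(1-\chi)\omega.$$

Then $h=1$ outside $\Omega$, and $h\to0$ uniformly on $\mathcal B_0$. By (14),

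$$\mu_x(\mathcal Gh)=\frac{1+o(1)}{\mathbb E_x\tau}\qquad\text{uniformly in }x\in\mathcal B_0.$$

Every $y\in\overline\Omega\setminus\Gamma$ has a neighborhood that contributes at most $e^{-(V_*+c)/\eta}$ to $\mu_x(|\mathcal Gh|)$. This follows from (18) in each of three cases, which together cover all such $y$.

- If $V(y)>V_*$, use $|\mathcal Gh|\le K$.
- If $y\in\mathcal K\setminus\Gamma$, then $y\in D$ and $h=\chi q_\varepsilon$ nearby. By (22), $|\mathcal Gh|\le Ke^{-W/\eta}$ there, and $V(y)+W(y)>V_*$.
- If $y\notin\overline D$, then nearby $h=1-\chi(1-q_\varepsilon)$, with $\ell\ge c$ on the support of $\chi$. So $|\mathcal Gh|\le e^{-c/\eta}$ there, while $V\ge V_*$.

By compactness, only an arbitrarily small fixed neighborhood of $\Gamma$ matters. There $h=\chi_0(V)q_\varepsilon$. By (15) and (22),

$$\mathcal Gh=\chi\,\mathcal Gq_\varepsilon+\frac{\eta^{3/2}}{\sqrt{2\pi}}\,e^{-W/\eta}\Big[Ae^{-\varepsilon\ell}\chi_0'(V)\,X\cdot\nabla V+O(\eta)\mathbf 1_{\{|V-r|\le2\delta\}}\Big].$$

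Apply (24) to the second term. To do so, multiply it by a cutoff in $O$ that equals $1$ near $\Gamma\cap O$. Changes away from $\Gamma$ are again negligible, by (18). The $O(\eta)$ term is negligible by (24), applied to a continuous majorant of its indicator.

Since $\int\chi_0'=1$ and $Z$ does not depend on the second coordinate of $\mathcal Q$, the second term has $\mu_x$-integral

$$\big(1+O(|\varepsilon|+\delta)+o(1)\big)\frac{\eta\,\kappa_\eta}{2\pi}\,e^{-V_*/\eta}.$$

The constant in $O(\cdot)$ does not depend on $\varepsilon$, $\delta$ or $\eta$.

The first term, $\chi\,\mathcal Gq_\varepsilon$, has the sign of $-\varepsilon$. So the last display is an upper bound for $\mu_x(\mathcal Gh)$ when $\varepsilon>0$, and a lower bound when $\varepsilon<0$. Let $\eta\to0$, and then $\varepsilon,\delta\to0$. This proves (8) uniformly on $\mathcal B_0$.

**Step 6: moments and other starting points.** Put $M_i(x)=\mathbb E_x\binom{\tau+i-1}{i}$ for (2), and $M_i(x)=\mathbb E_x\tau^i/i!$ for (3). The Markov property gives Kac's recursion

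$$M_{i+1}(x)=M_1(x)\,\mu_x(M_i).$$

By (b) and Step 5, $\sup_\Omega M_1\le(1+o(1))\bar\tau$. Hence $\sup_\Omega M_i\le(1+o(1))\bar\tau^i$. Since $\mu_x(\mathcal B_0)\to1$ uniformly on $\mathcal B_0$, induction also gives $\inf_{\mathcal B_0}M_i\ge(1-o(1))\bar\tau^i$.

Now let $x$ range over a compact set as in the theorem. For fixed $T$, Doob's and Gronwall's inequalities show that $\sup_{j\le T/\eta}$ of the distance between $\theta_j$ and the flow at time $\eta j$ tends to zero in probability. So the process reaches $\mathcal B_0$ before $\tau$ with probability $1-o(1)$, uniformly. Hence $M_i(x)\sim\bar\tau^i$, which gives $\mathbb E_x(\tau/\bar\tau)^i\to i!$. The exponential law is determined by its moments. ∎

### A.3 Proof of Theorem 3.2

(i) Along an MPP, $\nabla^2Z\,\dot\gamma=0$. If the rank is $n-1$, the restriction of $\nabla^2Z$ to $\nu^\perp$ is positive definite, with determinant $(X\cdot\nu/|X|)^2\det'\nabla^2Z$. So the compact set $\Gamma\cap O$ is discrete, hence finite. Laplace's method in (7) gives (9).

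(ii) The graph of $\nabla U$ is invariant under the Hamiltonian flow. So $\nabla U=-\nabla W$ along all of $\gamma$. Define $Z$, $\bar X$ and $\rho$ with $U$ in place of $V$, and choose the time origin so that $V(\gamma_0)=r$.

Let $M_t=\nabla^2Z(\gamma_t)$, and let $T_t$ be the derivative at $\gamma_0$ of the time-$t$ flow of $\bar X$. That flow preserves $Z$ by (23), and $\nabla Z=0$ on $\gamma$. Therefore

$$T_t^\top M_tT_t=M_0,\qquad T_t\dot\gamma_0=\dot\gamma_t,\qquad M_t\dot\gamma_t=0.$$

The limit $M_\infty=\nabla^2U(b)+ee^\top$ has rank at least $n-1$. So every $M_t$ has rank exactly $n-1$, and $\gamma$ is nondegenerate.

The adjugate of $M_t$ is $\operatorname{adj}M_t=(\det'M_t)\,\dot\gamma_t\dot\gamma_t^\top/|\dot\gamma_t|^2$. Taking adjugates in the first identity shows that $(\det T_t)^2\det'M_t/|\dot\gamma_t|^2$ is constant.

On $\gamma$, differentiating (23) gives

$$\operatorname{div}\bar X=F_U-G=-\frac d{dt}\log(\rho A).$$

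So $\rho A\det T_t$ is constant, by Liouville's formula. It follows that the expression for $\kappa_\gamma$ in (9) has the same value at every point of $\gamma$. By (21),

$$\kappa_\gamma^2=\frac{(\rho A\Lambda\ell)^2}{\nabla\ell^\top(\operatorname{adj}M_t)\nabla\ell}.$$

As $t\to\infty$, we have $A|\ell|\to1$ and $\Lambda\to\lambda$. Since $\det M_\infty=0$, the denominator tends to

$$e^\top(\operatorname{adj}M_\infty)e=-\det(M_\infty-ee^\top)=-\det\nabla^2U(b).$$

Substituting the definition of $\rho$ gives (10), including the convergence of the integral. ∎

### A.4 Proof of Proposition 2

The change of variables $\theta\mapsto\sqrt k\,\theta$ turns the rescaled algorithm into the original one with learning rate $k\eta$. So we may take $k=1$. Independence of the samples gives

$$1+\mathcal H^{B}(x,Bp)=(1+\mathcal H(x,p))^B,$$

where a superscript $B$ marks batch size $B$.

The function $d(x,\cdot)$ is the largest dominated function vanishing at $x$. It is therefore determined by the set $\{\mathcal H\le0\}$, and $d^B=Bd$. So $V^B=BV$ and $W^B=BW$. The assumptions and the nondegeneracy of the MPPs carry over.

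Where $\mathcal H(x,p)=0$, the derivatives of $\mathcal H^B$ at $(x,Bp)$ satisfy

$$\mathcal H^B_p=\mathcal H_p,\qquad B\,\mathcal H^B_{pp}=\mathcal H_{pp}+(B-1)\mathcal H_p\mathcal H_p^\top,\qquad\operatorname{tr}\mathcal H^B_{xp}=\operatorname{tr}\mathcal H_{xp}+(B-1)\mathcal H_x\cdot\mathcal H_p.$$

In particular, the MPPs and their parametrizations are unchanged. Along an MPP, $\mathcal H_p=\dot\gamma$, $\mathcal H_x=-\dot p$ and $\nabla^2W\dot\gamma=-\dot p$. Near $a$ we also have $\nabla^2V\dot\gamma=\dot p$. Hence both $F_V$ and $G$ change by $-\frac{B-1}2\,\dot p\cdot\dot\gamma$. This function is integrable, because both endpoints are hyperbolic.

By (6), the product $\rho A$ is multiplied by $B^{(n-1)/2}e^{(B-1)I_\gamma}$. The denominator in (9) is multiplied by $B^{(n-1)/2}$. So $\kappa_\gamma^B=\kappa_\gamma e^{(B-1)I_\gamma}$, and Theorems 3.1 and 3.2 give (11). ∎

## B Assumptions

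For plain SGD, the two inequalities in Assumption 1 are automatic. For a finite data set, Assumption 2 says that $0$ lies in the interior of the convex hull of the sample gradients. At a critical point this is equivalent to $C\succ0$. It requires $m\ge n+1$, so it excludes overparametrized models.

Assumption 3 says that $\Omega$ is large enough and that the cheapest exits are ordinary saddles leading out of the valley. It places no condition on the number or shape of the MPPs.

Here is a finite-data example in any dimension $n\ge2$. Let $L$ be coercive with exactly three critical points, all nondegenerate: two minima $a,a'$ and a saddle $b$ whose outgoing orbits converge to them. Let $L_i=L+M\xi_i\cdot\theta$, where the vectors $\xi_i$ span $\mathbb R^n$ and sum to zero. Take $B=1$, and let $\Omega$ be $\{L<L_0\}$ with a small closed ball around $a'$ removed.

As $M\to\infty$, the function $M^2\mathcal H(x,p/M^2)$ converges smoothly on compact sets to $-p\cdot\nabla L+\frac12p^\top\operatorname{Cov}(\xi)p$. So for large $M$, the convex set $\{p:\mathcal H(x,p)\le0\}$ contains $c\nabla L/M^2$ and lies in the ball of radius $K|\nabla L|/M^2$. Here $c$ and $K$ depend only on the $\xi_i$. This gives

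$$M^2V\ge c\,(L-L(a)),\qquad M^2V(b)\le K\,(L(b)-L(a)).$$

All three assumptions therefore hold once $L_0$, and then $M$, are large enough.
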